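# Global convergence and worst-case complexity of the primal-dual active set method for unilateral obstacle problems with a mass constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unmodified primal-dual active set method for discrete obstacle problems with a nonsingular M-matrix, one obstacle and one mass constraint. If the prescribed mass exceeds that of the obstacle, the method reaches the solution from every non-empty initial inactive set within $n(n+3)/2$ steps, where $n$ is the number of nodes. The order is sharp: one-dimensional finite element problems on strongly graded meshes can require $n^2/48-O(n)$ steps, whereas $n+1$ steps suffice without the mass constraint. We also prove a global error estimate and apply the results to certain time steps of the non-local Allen-Cahn variational inequality.

**Key words:** obstacle problem, mass constraint, primal-dual active set method, M-matrix, global convergence, iteration complexity.

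**AMS subject classification.** 65K15, 49M15, 90C33, 90C60, 65N30

## 1 Introduction

A membrane which lies above an obstacle $\varphi$ and encloses a prescribed volume solves

$$\int_\Omega \tfrac12|\nabla u|^2\,dx-\langle f,u\rangle\longrightarrow\min,\qquad u\ge\varphi,\qquad \int_\Omega u\,dx\ \text{ given},\tag{1}$$

subject to Dirichlet conditions. Problems of this type with two obstacles arise in each time step of the mass conserving Allen-Cahn variational inequality. Blank, Garcke, Sarbu and Styles [3] proposed a primal-dual active set (PDAS) method for both. It enforces the mass constraint in every linear system, so that the scalar multiplier $\lambda$ changes together with the active set. They proved local superlinear convergence and noted that the radius of convergence is unknown. In their computations for (1) the method also converged from poor initial sets, in a number of steps proportional to the number $n$ of nodes, see [3, Table 1].

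Without the mass constraint this behaviour is well understood. For an M-matrix and one obstacle the method converges globally and monotonically [11]. After the first step the active set can only shrink, so $n+1$ steps suffice [4, 16]. Linearly many steps can be necessary, because the active set recedes by one layer of nodes at a time [3, 14, 16]. With the mass constraint this argument is not available. All iterates have the same mass, so no two distinct iterates are ordered, and a node can become active many times.

We ask what the mass constraint costs. Does global convergence survive, and does the linear bound?

For one obstacle and an M-matrix we show that global convergence survives and the linear bound does not. *The worst-case number of steps is of exact order $n^2$.* After preparations in Section 2, we prove the upper bound $n(n+3)/2$ in Section 3. It is independent of the entries of the matrix and of the data. The main point is that any $n+1$ consecutive steps achieve at least one exact Newton step for the scalar equation which determines $\lambda$. In Section 4 we construct graded meshes and loads for (1) in one space dimension on which $n^2/48-O(n)$ steps are taken. Section 5 transfers the lower bound to the Allen-Cahn algorithm of [3]. It also gives a condition, requiring that one pure phase is absent, under which the upper bound applies there.

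The closest earlier results known to us concern diagonal matrices. There the iteration is a scalar Newton method for projection onto a simplex, and it ends after $O(n)$ steps, see Michelot [13] and Cominetti, Mascarenhas and Silva [5]. For coupled problems, [11] gives global convergence under small perturbations of an M-matrix. A mass constraint, however, is the limit of arbitrarily large rank-one perturbations. For general matrices the method may cycle [1], and the globally convergent method of [7] modifies the iteration.

The PDAS method is also a form of Howard's policy iteration [4]. The monotonicity of $\lambda$ in Lemma 3.1 is the counterpart of the classical monotonicity of the gain in [12] and of the ratio in [8]. It gives no polynomial bound by itself, since policy iteration for average reward problems can take exponentially many steps [17]. The polynomial bounds in [9, 10] depend on a renewal probability or a discount factor, and no such quantity enters Theorem 3.1.

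## 2 The discrete problem and its solvability

Let $\mathcal J=\{1,\dots,n\}$. Inequalities between vectors are understood componentwise, and all arithmetic is exact. Our standing assumption is:

$(\mathcal A)$ *The matrix $A=(a_{ij})\in\mathbb R^{n\times n}$ is a nonsingular M-matrix, i.e. $a_{ij}\le0$ for $i\ne j$ and $A^{-1}\ge0$. Moreover $f,m\in\mathbb R^n$, all $m_i$ are positive, and $M>0$.*

Symmetry of $A$ is not needed. We consider the following problem.

$(\mathbf Q)$ *Find $u,\mu\in\mathbb R^n$ and $\lambda\in\mathbb R$ such that*

$$Au+\mu=f+\lambda m,\tag{2}$$
$$m\cdot u=M,\tag{3}$$
$$u\ge0,\qquad \mu\le0,\qquad u\cdot\mu=0.\tag{4}$$

Linear finite elements for (1) lead to $(\mathbf Q)$ once the obstacle is subtracted. Then $m_i$ is the integral of the $i$-th basis function, and $M>0$ says that the prescribed mass exceeds that of the discrete obstacle. The stiffness matrix is an M-matrix on non-obtuse meshes, and on every mesh in one dimension.

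We write $A=D-N$, where $D=\operatorname{diag}(a_{ii})$ has positive diagonal and $N\ge0$. Principal submatrices of $A$ are again nonsingular M-matrices [2, Chapter 6]. This gives the comparison principle: for every $I\subset\mathcal J$,

$$(Az)_i\ge0\ \text{ for } i\in I,\quad z_i\ge0\ \text{ for } i\notin I\qquad\Longrightarrow\qquad z\ge0.\tag{5}$$

Let $u_I(\lambda)$ and $w_I$ be the vectors which vanish outside $I$ and satisfy

$$(Au_I(\lambda))_i=f_i+\lambda m_i,\qquad (Aw_I)_i=m_i\qquad\text{for } i\in I.$$

Then $u_I$ is affine in $\lambda$ with derivative $w_I$. By (5) we have $0\le w_I\le w_{\mathcal J}$, and hence $(w_I)_i\ge m_i/a_{ii}>0$ for $i\in I$. For $I\neq\emptyset$ the slope $s_I:=m\cdot w_I$ therefore satisfies

$$\min_i\frac{m_i^2}{a_{ii}}\le s_I\le m\cdot A^{-1}m,\tag{6}$$

and there is exactly one number $\lambda(I)$ with $m\cdot u_I(\lambda(I))=M$.

For fixed $\lambda$ the local obstacle problem (2), (4) has a unique solution $U(\lambda)$, because all principal minors of $A$ are positive [6, Theorem 3.3.7]. We set

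$$G(\lambda):=f+\lambda m+NU(\lambda),\qquad S(\lambda):=\{i: G_i(\lambda)\ge0\},\qquad \Phi(\lambda):=m\cdot U(\lambda).$$

Conditions (2), (4) say that $DU(\lambda)=\max(G(\lambda),0)$, so that $U(\lambda)=u_{S(\lambda)}(\lambda)$. We measure errors in the discrete $L^1$-norm $\|z\|_m:=\sum_i m_i|z_i|$.

**Lemma 2.1** *Let $(\mathcal A)$ hold.*

*i) We have $u_I(\lambda)\le U(\lambda)$ for all $I$ and $\lambda$. The maps $U$, $G$ and $S$ are non-decreasing, and*

$$\Phi(\lambda')\ge\Phi(\lambda)+s_{S(\lambda)}(\lambda'-\lambda)\qquad\text{for all }\lambda,\lambda'.\tag{7}$$

*ii) Problem $(\mathbf Q)$ has a unique solution $(u^*,\mu^*,\lambda^*)$. We have $\lambda^*=\min_{I\ne\emptyset}\lambda(I)$, and $\Phi(\lambda)\le M$ if and only if $\lambda\le\lambda^*$.*

*iii) For $I\ne\emptyset$ and $\lambda=\lambda(I)$ we have*

$$\|u_I(\lambda)-u^*\|_m\le2\,(\Phi(\lambda)-M).\tag{8}$$

*Proof:* The first inequality follows from (5), applied to $U(\lambda)-u_I(\lambda)$. Thus $U=\max_Iu_I$ and $\Phi=\max_I m\cdot u_I$, with both maxima attained at $I=S(\lambda)$. This gives i).

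The function $m\cdot u_I$ vanishes for $I=\emptyset$ and is strictly increasing otherwise. As $M>0$, the difference $\Phi(\lambda)-M$ has the sign of $\lambda-\min_{I\neq\emptyset}\lambda(I)$. This gives ii).

In iii) the vector $u_I(\lambda)-u^*$ has zero mass, so its norm is twice the mass of its positive part. It is bounded above by $U(\lambda)-u^*$, which is non-negative and has mass $\Phi(\lambda)-M$. □

## 3 Convergence of the active set iteration

### 3.1 The algorithm

For one obstacle the method of [3] takes the following form, where $c>0$. Nodes in $I_k$ are called inactive and all others active.

**Algorithm (PDAS):**

0. *Choose $\emptyset\ne I_0\subset\mathcal J$ and put $k=0$.*
1. *Compute $(u^k,\mu^k,\lambda^k)$ from (2), (3) with $u^k=0$ outside $I_k$ and $\mu^k=0$ on $I_k$.*
2. *Put $I_{k+1}=\{i: u_i^k+\mu_i^k/c\ge0\}$.*
3. *Stop if $I_{k+1}=I_k$. Otherwise increase $k$ and return to 1.*

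If the algorithm stops, we continue all sequences as constants. We have $\lambda^k=\lambda(I_k)$ and $u^k=u_{I_k}(\lambda^k)$. Since $u_i^k\mu_i^k=0$, the update does not depend on $c$:

$$I_{k+1}=\{i: g_i^k\ge0\},\qquad g^k:=Du^k+\mu^k=f+\lambda^km+Nu^k.\tag{9}$$

The vector $u^k$ has positive mass and hence a positive component. So $I_{k+1}\ne\emptyset$, and the algorithm is well defined.

**Lemma 3.1** *For all $k$ we have $\lambda^*\le\lambda^{k+1}\le\lambda^k$, and $I_l\subset S(\lambda^k)$ for all $l>k$.*

*Proof:* Let $z=u_{I_{k+1}}(\lambda^k)-u^k$. For $i\in I_{k+1}$ we have $(Az)_i=\mu_i^k\ge0$, and for $i\notin I_{k+1}$ we have $z_i=-u_i^k\ge0$. By (5), $z\ge0$. Hence $m\cdot u_{I_{k+1}}(\lambda^k)\ge M$, which means $\lambda^{k+1}\le\lambda^k$.

Lemma 2.1 gives the lower bound. It also gives $g^{l-1}\le G(\lambda^{l-1})\le G(\lambda^k)$ for $l>k$, and the inclusion follows from (9). □

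### 3.2 Comparison with a scalar Newton method

Newton's method for $\Phi(\lambda)=M$ replaces $\lambda$ by $\lambda(S(\lambda))$. This requires the solution of an obstacle problem in every step. The PDAS iteration need not visit the sets $S(\lambda^k)$, but it cannot fall far behind.

**Lemma 3.2** *Let $k\ge0$ and $S=S(\lambda^k)$. Then*

$$\lambda^{k+|S|+1}\le\lambda(S)=\lambda^k-\frac{\Phi(\lambda^k)-M}{s_S}.\tag{10}$$

*Proof:* The set $S$ contains $I_{k+1}$ and so is not empty. The equality in (10) follows from $\Phi(\lambda^k)=m\cdot u_S(\lambda^k)$. With $w=w_S$ we can write

$$(u_S(\lambda))_i=(\lambda-\xi_i)\,w_i\qquad\text{for } i\in S,$$

where the numbers $\xi_i$ do not depend on $\lambda$. We show that the nodes are settled in the order of the $\xi_i$, much as in a label-setting method for shortest paths.

Let $l>k$ be such that $\lambda^l>\lambda(S)$. Then $I_l$ is a proper subset of $S$, and we define

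$$\beta_l:=\min\{\xi_i: i\in S\setminus I_l\},\qquad \delta:=\lambda^l-\beta_l,\qquad e:=u_S(\lambda^l)-u^l.$$

The vector $e$ has positive mass, and

$$(Ae)_i=0\ \text{ on } I_l,\qquad e_i\le\delta w_i\ \text{ on } S\setminus I_l,\qquad e_i=0\ \text{ outside } S.$$

If $\delta\le0$, then (5) gives $e\le0$, which is impossible. Hence $\delta>0$, and (5) applied to $\delta w-e$ gives $e\le\delta w$. For $i\in S$ we use $(Nw)_i=a_{ii}w_i-m_i$ and obtain

$$\begin{aligned}g_i^l&=a_{ii}(u_S(\lambda^l))_i-(Ne)_i\\&\ge a_{ii}(\lambda^l-\xi_i)w_i-\delta(a_{ii}w_i-m_i)=a_{ii}(\beta_l-\xi_i)w_i+\delta m_i.\end{aligned}$$

Thus every $i\in S$ with $\xi_i\le\beta_l$ belongs to $I_{l+1}$.

Suppose that (10) fails. By Lemma 3.1 the argument above then applies to $l=k+1,\dots,k+|S|+1$ and gives $\beta_{k+1}<\dots<\beta_{k+|S|+1}$. This is a contradiction, since the $\xi_i$ take at most $|S|$ values. □

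**Theorem 3.1** *Let $(\mathcal A)$ hold. For every $c>0$ and every non-empty $I_0$ we have*

$$(u^k,\mu^k,\lambda^k)=(u^*,\mu^*,\lambda^*)\qquad\text{for all }k\ge\tfrac12n(n+3).$$

*The stopping test is met at most one step after the solution is reached.*

*Proof:* Define $k_0=0$, $S_r=S(\lambda^{k_r})$ and $k_{r+1}=k_r+|S_r|+1$. The sets $S_r$ are non-empty and decreasing. Let $r$ be the first index with $S_{r+1}=S_r$. Lemma 3.2 gives

$$\Phi(\lambda^{k_{r+1}})=m\cdot u_{S_r}(\lambda^{k_{r+1}})\le M.$$

By Lemmas 2.1 and 3.1, $\lambda^k=\lambda^*$ for all $k\ge k_{r+1}$. Then $u^k=u^*$ by (8), and $\mu^k=\mu^*$ by (2). The sets $S_0,\dots,S_r$ have different cardinalities, so

$$k_{r+1}\le\sum_{s=1}^n(s+1)=\tfrac12n(n+3).$$

The last assertion holds because two equal iterates produce the same next inactive set. □

Lemma 3.2 also controls the error before termination.

**Theorem 3.2** *Let $(\mathcal A)$ hold and put $\varrho:=(m\cdot A^{-1}m)\max_i(a_{ii}/m_i^2)$. For all integers $r\ge1$ and $k\ge r(n+1)$ we have*

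$$\|u^k-u^*\|_m\le2\Big(\frac{\ln\varrho}{r}\Big)^r\,(\Phi(\lambda^0)-M).$$

*Proof:* Let $\nu_j=\lambda^{j(n+1)}$, $d_j=\Phi(\nu_j)-M$ and $\sigma_j=s_{S(\nu_j)}$. By (8) and Lemma 3.1 the error is at most $2d_r$, and we may assume $d_r>0$. From (7) and (10) we get

$$d_j\ge d_{j+1}+\sigma_{j+1}(\nu_j-\nu_{j+1})\ge d_{j+1}+\frac{\sigma_{j+1}}{\sigma_j}\,d_j.$$

For exact Newton steps this inequality is due to Radzik [15]. It yields

$$0<\frac{d_{j+1}}{d_j}\le1-\frac{\sigma_{j+1}}{\sigma_j}\le\ln\frac{\sigma_j}{\sigma_{j+1}}\qquad\text{for } j<r.$$

By (6) the right-hand sides sum to at most $\ln\varrho$. The inequality between the geometric and arithmetic means completes the proof. □

**Remark 3.1** Consider (1) on a quasi-uniform family of non-obtuse meshes of size $h\le\frac12$ in $\mathbb R^d$. The Poincaré inequality gives $m\cdot A^{-1}m\le C$, and scaling gives $a_{ii}/m_i^2\le Ch^{-d-2}$. For $0<\eta<1$ we choose $r\ge\max(3\ln\varrho,|\ln\eta|)$. The error is then at most $2\eta(\Phi(\lambda^0)-M)$ after $O(n(|\ln h|+|\ln\eta|))$ steps. So on such meshes, and for a tolerance $\eta$ which is a power of $h$, the linear bound survives up to a logarithm.

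The same theory covers positive rank-one perturbations of any size.

**Corollary 3.1** *Let $A$ be a nonsingular M-matrix and let $a,b\in\mathbb R^n$ have positive entries. The PDAS method for $(A+ab^t)u+\mu=f$ and (4), without a mass constraint, reaches the solution from every initial set within $(n+1)(n+4)/2$ steps.*

*Proof:* Multiplying row $i$ by $b_i/a_i$ changes neither the M-matrix property nor the sets $I_k$. We may therefore assume $a=b=m$. The reduced systems are uniquely solvable because $1+s_I>0$. Choose $M>0$ larger than $m\cdot u$ for each of their finitely many solutions $u$.

Add an uncoupled node $0$ with $a_{00}=m_0=1$ and $f_0=M$, and let it start inactive. While it is inactive we have $u_0=M+\lambda$, and the constraint $u_0+m\cdot u=M$ reads $\lambda=-m\cdot u$. Hence $u_0>0$, the node stays inactive, and the two iterations coincide. Now apply Theorem 3.1 with $n+1$ nodes. □

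## 4 Finite element problems with quadratically many steps

We call step $k$ *strict* if $u^k$ has a negative component and no component of $g^k$ vanishes. In a strict step the solution has not been reached.

**Theorem 4.1** *Let $L,R\ge1$ be integers. There are a mesh of $(-1,1)$ with $n=2L+6R+5$ interior nodes, a load, a mass $M>0$ and an initial set with the following property. For the linear finite element discretization of (1) with zero obstacle and zero boundary values, the first $R(L+4)$ steps of the PDAS method are strict.*

*In particular, for $R\ge2$ and $L=3R-4$ we have $u^k\ne u^*$ for all $k<(n+3)^2/48$.*

The iteration will run through $R$ rounds. In each round two groups of $L$ nodes become inactive one node at a time. Meanwhile two nodes of very large mass take turns in violating the obstacle, which keeps $\lambda^k$ almost constant. When this ends, $\lambda^k$ drops and both groups become active again. Each round uses up only a fixed number of nodes.

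We build the rounds in reverse order, each on a much larger scale than those built before. Widely separated scales also underlie the slow examples for diagonal matrices, cf. [5].

### 4.1 Notation

We first work on disjoint unions of meshed intervals, with zero values at all end points and one common mass constraint with $M=\frac14$. Such problems satisfy $(\mathcal A)$. At a node $x_i$ we have $(Au)_i=u'(x_i-)-u'(x_i+)$, and $m_i$ is half the length of the two adjacent elements.

We call $F_i(\lambda):=f_i+\lambda m_i$ the force at $x_i$. The node has *threshold* $\theta$ if $f_i=-\theta m_i$, so that $F_i=(\lambda-\theta)m_i$. Formula (9) becomes

$$g_i=F_i+\sum_{x_j\text{ adjacent to }x_i}\frac{u_j}{|x_i-x_j|}.\tag{11}$$

We fix

$$Y=3L+4,\qquad \Lambda=3R+1,\qquad H=8\Lambda Y^2,\qquad y_j^\pm=3j\pm(-1)^j\quad(1\le j\le L+1).$$

Both sequences $y_j^\pm$ are increasing and lie in $[2,Y]$. The difference $y_j^+-y_j^-$ alternates between $-2$ and $2$.

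A *system of level* $p\in\{0,\dots,3R\}$ consists of two *arms* and some *cells*. The arms are the intervals $(-y_{L+1}^\pm,X)$, with a common $X\ge Y$. Their nodes are:

- the *lane nodes* $-y_1^\pm,\dots,-y_L^\pm$, with threshold $\Lambda$;
- the node $0$, with load $f_i=H$;
- finitely many *chain nodes* in $[Y,X)$, possibly none, with thresholds at most $p$. Their positions and thresholds are the same in both arms.

A cell is an interval whose only node is its midpoint, with threshold at most $p$. One cell has length $2$ and threshold $0$. When inactive it carries the mass $\lambda/2$, which exceeds $M$ for $\lambda>\frac12$.

For $0\le j\le L$ let $B_j$ be the set of all nodes except the lane nodes $-y_i^\pm$ with $i>j$. Thus $B_L$ contains all nodes. For a given $j$ we call the arm with the smaller value of $y_{j+1}^\pm$ *short* and the other one *long*. These roles alternate with $j$.

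**Lemma 4.1** *Consider a system of level $p$, and let $p<\lambda<\Lambda$ and $0\le j\le L$.*

*i) In one of the arms put $y=y^\pm_{j+1}$, and let $x$ be a chain node or $x=X$. Let $u$ be a finite element function which vanishes at and to the left of $-y$, satisfies $(Au)_i=F_i(\lambda)$ at the nodes in $(-y,x)$, and has $u(x)\ge0$. Then $u>0$ on $(-y,x)$. If $j<L$, then $g>0$ at $-y$ and $g<0$ at all lane nodes further to the left.*

*ii) Let $v=u_{B_j}(\lambda)$, and let $q_{\rm sh}$ and $q_{\rm lo}$ be the values of $q=-v'(X-)$ in the short and the long arm. Then*

$$0<q_{\rm sh}<q_{\rm lo}<3q_{\rm sh}.$$

*Proof:* Let $x_1$ be the mesh point to the right of $0$. We split the forces into two parts. The main part consists of $H+\lambda x_1/2$ at $0$ and of the forces at the chain nodes. It is positive and the same in both arms. The remainder consists of $\lambda y_1^\pm/2$ at $0$ and of the negative forces at the lane nodes. Its absolute values sum to at most $\Lambda Y$.

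i) Since $x\ge Y\ge y$, we have

$$u'(-y+)=\frac{u(x)}{x+y}+\sum_{-y<x_i<x}F_i\,\frac{x-x_i}{x+y}\ge\frac H2-\Lambda Y>\Lambda Y.$$

The function $u$ is convex on $[-y,0]$ and hence positive on $(-y,0]$. It is concave on $[0,x]$ and hence positive on $[0,x)$. The claims on $g$ follow from (11), as the lane forces lie in $[-\Lambda Y,0)$.

ii) In each arm

$$q=\sum_{-y<x_i<X}F_i\,\frac{x_i+y}{X+y}.$$

Let $Q(y)$ be the contribution of the main part. Then $|q-Q(y)|\le\Lambda Y^2/X=:\eta$, and $H/X=8\eta$.

Now let $y$ belong to the short arm, so that $2\le y<y+2\le X$. Every term of $Q$ is positive and increasing in $y$. Keeping only the load $H$ we find

$$Q(y)\ge\frac{Hy}{X+y}\ge8\eta,\qquad Q(y+2)-Q(y)\ge\frac{2HX}{(X+y)(X+y+2)}\ge4\eta.$$

A termwise comparison also gives $Q(y+2)\le2Q(y)$. Hence $q_{\rm sh}\ge7\eta$ and $q_{\rm sh}+2\eta\le q_{\rm lo}\le2q_{\rm sh}+3\eta<3q_{\rm sh}$. □

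### 4.2 Two extensions of a system

We extend both arms by one element of length $T$. The old end points become chain nodes $z^\pm$, to which we give a common threshold $\theta$. They have the same mass $m_z=T/2+O(1)$ as $T\to\infty$, and the force $\zeta:=(\lambda-\theta)m_z$. The masses of the old nodes do not change.

Suppose that the inactive old nodes form the set $B_j$. Let $v(\cdot\,;\lambda)=u_{B_j}(\lambda)$ and $q^\pm(\lambda)$ refer to the old system. Both are affine in $\lambda$ and independent of $T$. We write $y^\pm=y_{j+1}^\pm$.

If $z^\pm$ is active, then $u=v$ in its arm and

$$g(z^\pm)=\zeta+q^\pm(\lambda).\tag{12}$$

If $z^\pm$ is inactive, then on $[-y^\pm,X]$

$$u(x)=v(x;\lambda)+u(z^\pm)\,\frac{x+y^\pm}{X+y^\pm},\tag{13}$$

and the equation at $z^\pm$ gives

$$u(z^\pm)=\kappa^\pm\big(\zeta+q^\pm(\lambda)\big),\qquad \frac1{\kappa^\pm}=\frac1{X+y^\pm}+\frac1T.\tag{14}$$

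In this case the mass of the arm is that of $v$ plus $(m_z+b^\pm)u(z^\pm)$, where $b^\pm\ge0$ does not depend on $T$.

The first extension makes the lane nodes active again.

**Lemma 4.2** *Let $\Sigma$ be a system of level $p\le3R-3$ with $\lambda(B_0)<p+\frac12$. By adding two chain nodes and one cell we obtain a system $\Sigma'$ of level $p+2$ with the following properties.*

*i) Its right end point $X'$ and its last chain node $x_*$ satisfy $X'\ge3(x_*+Y)$.*

*ii) Started with all nodes inactive, the iteration for $\Sigma'$ has $\lambda^0<p+\frac52$ and makes two strict steps. It then coincides with the iteration for $\Sigma$ started from $B_0$, with $g<0$ at the new nodes.*

*Proof:* Extend the arms with $T=t^2$ and $\theta=p+2$. Add a cell of length $2t$ with threshold $p+1$; when inactive it carries the mass $(\lambda-p-1)t^3/2$. All statements below hold for large $t$, and i) is clear.

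In step $0$ the mass constraint reads

$$\sum_\pm(m_z+b^\pm)\kappa^\pm\big(\zeta+q^\pm(\lambda)\big)+(\lambda-p-1)\frac{t^3}2+E(\lambda)=0,$$

where $E(\lambda)=m\cdot v(\cdot\,;\lambda)-M$ is affine and independent of $t$. We insert $\lambda=p+2+\zeta/m_z$ and obtain the linear equation

$$\frac{t^2}2\big(2X+y^++y^-+o(1)\big)\,\zeta+\frac{t^3}2+O(t^2)=0.$$

Thus $\zeta/t$ has a negative limit and $\lambda^0\to p+2$. By (13) and (14), $u^0\to-\infty$ at every node of both arms. All cells have positive values, since their thresholds are at most $p+1$. So the step is strict and $I_1$ consists of the cell nodes.

In step $1$ the mass constraint reads

$$(\lambda-p-1)\frac{t^3}2+\tilde E(\lambda)=0,$$

where $\tilde E$ is the mass of the old cells minus $M$. This function is affine, increasing and positive at $p+1$. Hence $\lambda^1<p+1$ and $\lambda^1\to p+1$. The new cell has a negative value and the old cells have positive values.

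In the arms $u^1=0$, so $g^1=F(\lambda^1)$. This is positive at $0$ and at the old chain nodes, and negative at the lane nodes and at $z^\pm$. So the step is strict, and $I_2$ is the set $B_0$ of $\Sigma$.

While the new nodes are active, the further iterates are those of $\Sigma$. There are finitely many of them, they do not depend on $t$, and their multipliers are below $p+\frac12$ by Lemma 3.1. Hence $g\le-t/2$ in the new cell, and $g(z^\pm)\le-\frac32m_z+O(1)$ by (11). The new nodes therefore stay active. □

The second extension delays the decrease of $\lambda^k$ until all lane nodes have become inactive.

**Lemma 4.3** *By adding two chain nodes to the system $\Sigma'$ of Lemma 4.2 we obtain a system $\Sigma''$ of level $p+3$ with the following property. Started from its set $B_0$, the iteration for $\Sigma''$ has $\lambda^0<p+\frac72$ and makes $L+2$ strict steps. It then coincides with the iteration for $\Sigma'$ started with all nodes inactive, with $g<0$ at the new nodes.*

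*Proof:* In this proof $X$, $B_j$, $v$ and $q^\pm$ refer to $\Sigma'$. Extend the arms with $\theta=p+3$ and let $T\to\infty$. Since $p+2<\theta<\Lambda$, Lemma 4.1 applies to $\Sigma'$ with $\lambda=\theta$.

Consider an inactive set $B_j\cup Z$ with $\emptyset\ne Z\subset\{z^+,z^-\}$. The mass constraint is

$$\sum_{z^\pm\in Z}(m_z+b^\pm)\kappa^\pm\big(\zeta+q^\pm(\lambda)\big)+E_j(\lambda)=0,\qquad E_j(\lambda):=m\cdot u_{B_j}(\lambda)-M.\tag{15}$$

We have $E_j(\theta)>0$, because $u_{B_j}(\theta)\ge0$ and the cell of threshold $0$ alone carries more than the mass $M$.

Insert $\lambda=\theta+\zeta/m_z$ in (15) and divide by $m_z$. It follows that $\zeta$ converges to the mean of the numbers $-q^\pm(\theta)$, $z^\pm\in Z$, with weights $X+y^\pm$. In particular $\lambda\to\theta$, and all cells have positive values. We distinguish two cases.

*Case 1: $Z$ consists of one node $z$.* By (14) and (15), $(m_z+b)u(z)=-E_j(\lambda)$. So $u(z)$ is negative and tends to zero, and $u\to v(\cdot\,;\theta)$ at the old nodes. By Lemma 4.1 i) the old nodes in the next inactive set form $B_{\min(j+1,L)}$.

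At the other new node we use (12). There $g\to q_{\rm lo}-q_{\rm sh}>0$ if $z$ lies in the short arm, and $g\to q_{\rm sh}-q_{\rm lo}<0$ otherwise. Thus $z$ becomes active, and the other new node becomes inactive exactly when $z$ lies in the short arm.

*Case 2: $Z=\{z^+,z^-\}$ and $j=0$.* The limit of $\zeta$ lies strictly between $-q_{\rm lo}$ and $-q_{\rm sh}$. By (14) the limit of $u$ is positive at the new node of the long arm and negative at that of the short arm.

In the long arm we apply Lemma 4.1 i) to the limit function, with $x=X$. In the short arm the limit of $\zeta+q_{\rm sh}$ exceeds $-2q_{\rm sh}$, by Lemma 4.1 ii). Since $v(x_*;\theta)=q_{\rm sh}(X-x_*)$, we obtain from (13), (14) and Lemma 4.2 i)

$$\lim_{T\to\infty}u(x_*)>q_{\rm sh}\big(X-x_*-2(x_*+y)\big)>0.$$

So Lemma 4.1 i) applies there with $x=x_*$. The next inactive set consists of $B_1$ and the new node of the long arm.

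There are finitely many such configurations, so for large $T$ all these steps are strict. We now follow the iteration.

Step $0$ is Case 2. The arm which is long for $j$ is short for $j+1$. By Case 1 and induction, for $1\le j\le L$ the set $I_j$ consists of $B_j$ and the new node of the arm which is short for $j$. Next, $I_{L+1}$ consists of $B_L$ and the new node of the arm which is long for $j=L$. One more application of Case 1 gives $I_{L+2}=B_L$.

The iteration for $\Sigma'$ started from $B_L$ has multipliers below $p+\frac52$. Along it, $g(z^\pm)\le-\frac12m_z+O(1)<0$, so the new nodes stay active. □

### 4.3 Proof of Theorem 4.1

We start from the system of level $0$ with $X=Y$, no chain nodes and only the cell of length $2$. It has $2L+3$ nodes. For $\lambda=\frac12$ the vector $u_{B_0}(\lambda)$ has mass $M$ in the cell and positive mass in the arms. Hence $\lambda(B_0)<\frac12$.

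We apply Lemmas 4.2 and 4.3 in turn, $R$ times each. The result has $2L+3+5R$ nodes in $R+3$ intervals, and its iteration from $B_0$ begins with $R(L+4)$ strict steps.

We now place the intervals end to end. The $R+2$ junctions become nodes, which gives $n=2L+6R+5$. We let them start active and give them loads so negative that $g<0$ there for each of the finitely many iterates. The iteration at the other nodes is then unchanged.

Finally, a dilation by $\sigma>0$ replaces $A$ and $m$ by $A/\sigma$ and $\sigma m$. If we replace $f$ and $M$ by $f/\sigma$ and $\sigma M$, the vectors $u^k$ and the sets $I_k$ stay the same. So the domain can be taken to be $(-1,1)$. The load vector is realized by a sum of point loads. □

**Remark 4.1** Further elements with permanently active nodes can be appended in the same way. Hence for all $n$ the worst-case number of steps under $(\mathcal A)$ lies between $n^2/48-O(n)$ and $n(n+3)/2$.

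## 5 The Allen-Cahn variational inequality

Let $K$ be the stiffness matrix for Neumann conditions, and let $\varepsilon,\gamma,\tau>0$ be the interface parameter, the energy parameter and the time step. Let $\phi^{\rm old}$ be the phase field at the previous time, with values in $[-1,1]$ and mean value $\bar\phi\in(-1,1)$. In terms of $u=\phi+1$, the implicit step (36)–(39) of [3] is (2), (3) with the two bounds $0\le u\le2$ and

$$A=\Big(\frac{\varepsilon^2}\tau-\gamma\Big)\operatorname{diag}(m_i)+\gamma\varepsilon^2K,\qquad f_i=\Big(\frac{\varepsilon^2}\tau(1+\phi_i^{\rm old})-\gamma\Big)m_i,\qquad M=(1+\bar\phi)|\Omega|.$$

Algorithm PDAS-I of [3] places node $i$ on the upper obstacle when

$$u_i^k+\frac{\mu_i^k}{c\,m_i}>2.\tag{16}$$

If no node starts there, it coincides with the algorithm of Section 3 for as long as (16) does not occur.

**Corollary 5.1** *i) Let the off-diagonal entries of $K$ be non-positive, and assume*

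$$\gamma\tau<\varepsilon^2,\qquad \gamma\tau(1-\bar\phi)\le\varepsilon^2\big(1-\max_i\phi_i^{\rm old}\big),\qquad c\ge\max_i\frac{a_{ii}}{m_i}.$$

*Started with all nodes inactive, PDAS-I reaches the solution within $n(n+3)/2$ steps.*

*ii) Let $\gamma=1$, $c>0$ and $L,R\ge1$. There are a mesh of $[-1,1]$ with $2L+6R+7$ nodes, parameters with $\tau<\varepsilon^2$, a state $\phi^{\rm old}$ and initial active sets for which the first $R(L+4)$ iterates of PDAS-I violate the lower bound.*

*Proof:* i) The first condition implies $(\mathcal A)$. Summing the rows of (2) in step $0$ gives $\lambda^0=-\gamma\bar\phi$. The second condition then says that $2A\mathbf 1\ge f+\lambda^0m$, where $\mathbf 1=(1,\dots,1)^t$. By (5) with $I=S(\lambda^0)$ we get $U(\lambda^0)\le2$.

Along the one-sided iteration we therefore have $g_i^k\le G_i(\lambda^0)\le2a_{ii}$. This gives $u_i^k\le2$ at inactive nodes and $\mu_i^k\le2cm_i$ at active nodes. So (16) never occurs, and Theorem 3.1 applies.

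ii) Let the mesh, $\tilde f$ and $\tilde M$ be those of Theorem 4.1. Regard the two end points as active nodes, with loads so negative that $g<0$ there throughout. Choose $\Theta$ such that all $\tilde f_i+\Theta m_i$ are positive. For $\sigma>0$ put

$$\tau=\frac{\tilde M}{\sum_i(\tilde f_i+\Theta m_i)},\qquad 1+\phi_i^{\rm old}=\sigma\tau\,\frac{\tilde f_i+\Theta m_i}{m_i}.$$

With $u=\sigma\tilde u$, $\mu=\sigma\varepsilon^2\tilde\mu$ and $\tilde\lambda=\Theta+(\lambda-1)/(\sigma\varepsilon^2)$, equations (2), (3) become

$$\big(K+(\tau^{-1}-\varepsilon^{-2})\operatorname{diag}(m_i)\big)\tilde u+\tilde\mu=\tilde f+\tilde\lambda m,\qquad m\cdot\tilde u=\tilde M.$$

For $\varepsilon^2=\tau$ the one-sided iteration is that of Theorem 4.1. Its first $R(L+4)$ steps are strict, so by continuity they persist for some $\varepsilon^2>\tau$. Finally we take $\sigma$ so small that $\phi^{\rm old}<1$ and that (16) does not occur in these steps. □

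**Remark 5.1** Theorem 3.1 does not extend to two obstacles without further assumptions. Take $A=\mathrm{Id}$, $m=(1,1)^t$, $f=(3,-3)^t$, the bounds $|u_i|\le1$ and the mass $\frac12$. The solution is $(1,-\frac12)^t$. With both nodes inactive we get $u^0=(\frac{13}4,-\frac{11}4)^t$. For every $c$ both nodes then become active, and the next linear system has no solution. Safeguards for two-sided diagonal problems are discussed in [5].

## 6 Conclusions

For one obstacle and an M-matrix, the method of [3] needs neither a good initial set nor a safeguard. The mass constraint raises its worst-case number of steps from order $n$ to order $n^2$, already in one space dimension.

The meshes in our examples are extremely graded, and Remark 3.1 gives a much better bound for approximate solutions on quasi-uniform meshes. We do not know whether exact termination on such meshes always occurs within $O(n)$ steps.

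## References

[1] Ben Gharbia, I. and Gilbert, J.Ch., *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program. 134 (2012), 349–364.

[2] Berman, A. and Plemmons, R.J., *Nonnegative matrices in the mathematical sciences*, SIAM, Philadelphia (1994).

[3] Blank, L., Garcke, H., Sarbu, L., and Styles, V., *Primal-dual active set methods for Allen-Cahn variational inequalities with non-local constraints*, Preprint 06/2009, Universität Regensburg (2009).

[4] Bokanowski, O., Maroso, S., and Zidani, H., *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal. 47 (2009), 3001–3026.

[5] Cominetti, R., Mascarenhas, W.F., and Silva, P.J.S., *A Newton's method for the continuous quadratic knapsack problem*, Math. Program. Comput. 6 (2014), 151–169.

[6] Cottle, R.W., Pang, J.-S., and Stone, R.E., *The linear complementarity problem*, Academic Press, Boston (1992).

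[7] Curtis, F.E., Han, Z., and Robinson, D.P., *A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization*, Comput. Optim. Appl. 60 (2015), 311–341.

[8] Dinkelbach, W., *On nonlinear fractional programming*, Management Sci. 13 (1967), 492–498.

[9] Feinberg, E.A. and Huang, J., *Strong polynomiality of policy iterations for average-cost MDPs modeling replacement and maintenance problems*, Oper. Res. Lett. 41 (2013), 249–251.

[10] Hansen, T.D., Miltersen, P.B., and Zwick, U., *Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor*, J. ACM 60 (2013), Article 1.

[11] Hintermüller, M., Ito, K., and Kunisch, K., *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. 13 (2002), 865–888.

[12] Howard, R.A., *Dynamic programming and Markov processes*, MIT Press, Cambridge, MA (1960).

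[13] Michelot, C., *A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$*, J. Optim. Theory Appl. 50 (1986), 195–200.

[14] Papadopoulos, I.P.A. and Hintermüller, M., *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622 (2026).

[15] Radzik, T., *Newton's method for fractional combinatorial optimization*, Proc. 33rd IEEE Symposium on Foundations of Computer Science (1992), 659–669.

[16] Reisinger, C. and Witte, J.H., *On the use of policy iteration as an easy way of pricing American options*, SIAM J. Financial Math. 3 (2012), 459–478.

[17] Zhong, H. and Ye, Y., *Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy*, arXiv:2609.40147 (2026).
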